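# Sharp Worst-Case Exponents for the CQ Algorithm with a Conjugate-Gradient-Type Direction and Bounded Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a conjugate-gradient-type direction can accelerate the CQ algorithm for consistent split feasibility problems. The gradient coefficients are bounded and nonnegative, the memory coefficients lie in $[0,1]$, and the step lengths are bounded above and away from zero. For every deterministic rule that selects these parameters from the projections observed so far, some instance keeps the residual above $cN^{-1/2}(\log N)^{-3/2}$ for $N$ iterations. Up to the logarithm, this is the rate of the plain CQ algorithm. For each large $N$ we also construct one instance on which every such parameter sequence has residual at least $N^{-3/4-o(1)}$. A randomized rule attains the exponent $3/4$ when the first constraint set is an affine subspace, as it is in our hard instances.

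*Key words and phrases:* Split Feasibility Problem; Conjugate-Gradient-Type Direction; Adaptive Step Size; Heavy-Ball Method; Lower Bound

*2020 Mathematics Subject Classification:* 47J25, 65K10, 90C25, 90C60

## 1. Introduction

Consider closed convex subsets $\mathcal C$ and $\mathcal Q$ of real Hilbert spaces $\mathcal H_1$ and $\mathcal H_2$, and a bounded linear operator $\mathcal F:\mathcal H_1\to\mathcal H_2$. The *split feasibility problem* of Censor and Elfving [5] is to

$$\text{find } u\in\mathcal C \text{ with } \mathcal Fu\in\mathcal Q. \tag{1.1}$$

We assume that its solution set $\Omega$ is nonempty. Byrne's CQ algorithm [4] is

$$x^{k+1}=P_{\mathcal C}\big(x^k-\gamma\mathcal F^*(I-P_{\mathcal Q})\mathcal Fx^k\big). \tag{1.2}$$

We measure progress by the best residual

$$\mathrm{Res}_N=\min_{0\le k\le N}\operatorname{dist}(\mathcal Fx^k,\mathcal Q).$$

If $\|\mathcal F\|\le1$ and $\operatorname{dist}(x^0,\Omega)\le1$, then (1.2) with $\gamma=1$ gives $\mathrm{Res}_N\le N^{-1/2}$, whereas Nesterov-type acceleration gives $O(N^{-1})$ [3].

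Yang [18] replaced the two sets by half-spaces, and López et al. [13] gave a step size that does not use $\|\mathcal F\|$. To gain speed, later methods add alternated inertia [15] or a conjugate-gradient-type direction [6]. Hung [10] combines these four devices and proves strong convergence. His memory coefficient must tend to zero, and no rate is obtained.

This leaves open what the direction can achieve when its coefficient is unrestricted in $[0,1]$. We therefore study

$$d^k=-\gamma_k\mathcal F^*(I-P_{\mathcal Q})\mathcal Fx^k+\beta_kd^{k-1},\qquad x^{k+1}=P_{\mathcal C}(x^k+\lambda_kd^k), \tag{1.3}$$

where, for a fixed $K\ge2$,

$$0\le\gamma_k\le K,\qquad 0\le\beta_k\le1,\qquad K^{-1}\le\lambda_k\le K. \tag{1.4}$$

For affine $\mathcal C$, this is a heavy-ball method for half the squared residual, so the closest earlier results concern that method. Constant parameters do not accelerate it on smooth strongly convex functions [7, 9]. Ma and Zhang [14] proved a last-iterate lower bound of order $N^{-(1+\sqrt5)/2}/\log N$ in function value. They allow unbounded steps, but only deterministic schedules fixed in advance. He and Zhang [8] obtained the upper bound $O(N^{-3/2})$ with random schedules. Bounds for fixed schedules need not survive adaptivity: for gradient descent, the optimal rate for fixed schedules [11] is beaten by an adaptive rule [19].

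Under (1.4), we prove the following.

- Every deterministic rule based on the observed projections, continuous or not, has an instance with $\mathrm{Res}_N\ge cN^{-1/2}(\log N)^{-3/2}$ (Theorem 3.1).
- One instance, depending only on $N$ and $K$, has $\mathrm{Res}_N\ge N^{-3/4}e^{-C\sqrt{\log N}}$ for all parameter sequences. These include sequences chosen at random, by line search, or with full knowledge of the instance (Theorem 3.2).
- For affine $\mathcal C$, a randomized rule gives $\mathrm{Res}_N\le CN^{-3/4}\log N$ with high probability (Theorem 4.1).

In function values the lower bounds are $N^{-1-o(1)}$ and $N^{-3/2-o(1)}$. They are the main contribution. The exponent in the third result is that of [8]; we give a separate proof to verify that it is attainable within (1.4).

The scheme (1.3) omits the preliminary gradient step and the shrinkage of [10], so our lower bounds do not cover that algorithm as a whole. Section 4 explains which of its ingredients they do cover.

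The proofs follow the area spanned by the position and the search direction. Using many curvatures at once prevents the iterates from returning near earlier ones, which leaves room to perturb the gradient. Roughly, a perturbation adapted to the run increases the area at rate $\gamma_k$, and one fixed in advance increases it at rate $\gamma_k^2$. Rotating trajectories also underlie [7, 9], and the adapted construction is a resisting oracle in the sense of [16].

Section 2 collects standard tools, and Section 3 proves the lower bounds. Section 4 gives the randomized rule and the application to self-adaptive methods. Section 5 concludes.

## 2. Preliminaries

The positive constants $c,C$ depend only on $K$ and may change between occurrences. We write $a\asymp b$ for $cb\le a\le Cb$, and always take $N$ sufficiently large in terms of $K$. For vectors in a Hilbert space, put

$$|x\wedge y|=\big(|x|^2|y|^2-\langle x,y\rangle^2\big)^{1/2},\qquad\text{so that}\qquad |x-y|\,|y|\ge|x\wedge y|. \tag{2.1}$$

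Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Every separable Hilbert space has a smooth *Gaussian feature map* $\Phi$ into $\ell^2$, with $\langle\Phi(x),\Phi(y)\rangle=e^{-|x-y|^2/2}$ and $\|D\Phi\|\le1$.

**Lemma 2.1** (Boole; see [12]). *For finitely many $w_n>0$ and $s_n\in\mathbb R$, and for $y>0$, the set $\{s:|\sum_n w_n/(s_n-s)|>y\}$ has measure $2y^{-1}\sum_nw_n$.*

**Lemma 2.2** ([17]; see also [2]). *Let $E$ be a subset of a Hilbert space $\mathcal H$. Suppose that $u:E\to\mathbb R$ and $G:E\to\mathcal H$ satisfy*

$$|u(x)-u(y)-\langle G(y),x-y\rangle|\le M|x-y|^2,\qquad |G(x)-G(y)|\le M|x-y|$$

*on $E$. Then $u$ has an extension to $\mathcal H$ whose gradient is $CM$-Lipschitz and equals $G$ on $E$.*

**Lemma 2.3** ([1, Section VII.2]). *The renewal density of the uniform distribution on $[1,2]$ is $2/3+O(e^{-cT})$ as $T\to\infty$.*

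## 3. Main Results

**Assumptions.**

(A1) $\|\mathcal F\|\le1$.

(A2) $\Omega\ne\emptyset$, $x^0\in\mathcal C$ and $\operatorname{dist}(x^0,\Omega)\le1$.

**Algorithm 3.1.** Set $d^{-1}=0$. For $k=0,\dots,N-1$:

*Step 1.* Compute $P_{\mathcal Q}\mathcal Fx^k$.

*Step 2.* Choose $(\gamma_k,\beta_k,\lambda_k)$ satisfying (1.4).

*Step 3.* Compute $d^k$ and $x^{k+1}$ by (1.3).

A *deterministic rule* performs Step 2 by an arbitrary function of $N,\mathcal F,\mathcal C,x^0$ and the projections $P_{\mathcal Q}\mathcal Fx^j$, $j\le k$.

Let $\mathcal D$ be the class of functions $f\ge0$ on Hilbert spaces for which $\nabla f$ is $\frac12$-Lipschitz and $\sqrt f$ is convex.

**Lemma 3.1.** *For $f\in\mathcal D$ on $\mathcal H$ there is a closed convex set $\mathcal Q\subseteq\mathcal H\times\mathbb R$ such that*

$$(I-P_{\mathcal Q})(x,0)=\Big(\nabla f(x),\,-\sqrt{2f(x)-|\nabla f(x)|^2}\Big)\qquad(x\in\mathcal H).$$

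*Proof.* Put $\rho=\sqrt{2f}$. Since $|\nabla f|^2\le f$, we have $|\nabla\rho|^2\le\frac12$ wherever $\rho>0$. At such points set $n=(\nabla\rho,-\sqrt{1-|\nabla\rho|^2})$, and define

$$\mathcal Q=\{w:\langle n(x),w-(x,0)\rangle+\rho(x)\le0\text{ whenever }\rho(x)>0\}.$$

If $\rho(y)=0$, then $(y,0)\in\mathcal Q$ by convexity.

If $\rho(y)>0$, smoothness gives $\rho(y+v)\le\rho(y)+\langle\nabla\rho(y),v\rangle+|v|^2/(4\rho(y))$. Compare this with the tangent plane at $x$ and minimize over $v$:

$$\rho(y)-\rho(x)-\langle\nabla\rho(x),y-x\rangle\ge\rho(y)|\nabla\rho(x)-\nabla\rho(y)|^2\ge\tfrac12\rho(y)|n(x)-n(y)|^2.$$

This says that $(y,0)-\rho(y)n(y)\in\mathcal Q$. That point is the projection of $(y,0)$ onto a half-space containing $\mathcal Q$, hence onto $\mathcal Q$. ■

With $\mathcal F=I$ and $\mathcal C=\mathcal H\times\{0\}$, the residual is $\sqrt{2f(x^k)}$. In $\mathcal H$, Algorithm 3.1 becomes

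$$d^k=\beta_kd^{k-1}-\gamma_k\nabla f(x^k),\qquad x^{k+1}=x^k+\lambda_kd^k. \tag{3.1}$$

Put $M_k=\sum_{j\le k}\gamma_j\beta_{j+1}\cdots\beta_k$. Then $x^k=x^0-\sum_{j<k}H_{jk}\nabla f(x^j)$, where $H_{jk}\ge0$ is nondecreasing in $k$ and

$$\sum_{j<k}H_{jk}=\sum_{l<k}\lambda_lM_l\le K^2N^2. \tag{3.2}$$

A *window* is an integer interval $[l,l']$ with $\beta_{l+1}\cdots\beta_{l'}\ge\frac12$. The *mass* of a set of indices is the sum of its $\gamma_j$. Grouping indices by the dyadic size of $\beta_{j+1}\cdots\beta_k$ shows that

$$M_k>\Lambda\quad\Longrightarrow\quad[0,k]\text{ contains a window of mass greater than }\Lambda/2. \tag{3.3}$$

Let $S=\{\frac12+\frac{i}{2N^2}:1\le i\le N^2\}$. We write $\mathfrak m$ for the uniform probability on $S$ and $\operatorname{avg}$ for its mean. Inside windows we shall meet the recursion

$$P_l=P_{l-1}-sa_lY_l+u_l,\qquad Y_{l+1}=Y_l+t_lP_l, \tag{3.4}$$

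where $a_l\ge0$ and $t_l\in[\frac1{2K},K]$ do not depend on $s$. For $j<k\le N$, let $\varphi_{jk}(s)$ be the value $Y_k$ of the scalar solution with $u=0$, $Y_j=0$ and $P_j=1$.

**Lemma 3.2.** *For all $j<k$ and $\varepsilon>0$, we have $\mathfrak m\{|\varphi_{jk}|\le\varepsilon\}\le C\varepsilon+1/N$.*

*Proof.* We may take $\varepsilon$ small. Since $\varphi_{j,j+1}=t_j$, we may also take $k\ge j+2$. Let $T$ be the matrix of the form $\sum_{l=j}^{k-1}(y_{l+1}-y_l)^2/t_l$ with $y_j=y_k=0$, and put $R(s)=(T-s\operatorname{diag}(a_l))^{-1}$. The recursion gives

$$R(s)_{j+1,k-1}=t_jt_{k-1}/\varphi_{jk}(s).$$

For $v=e_{j+1}\pm e_{k-1}$, diagonalization gives $\langle v,R(s)v\rangle=\sum_n w_n/(1-s\mu_n)$, with $w_n,\mu_n\ge0$ and

$$\sum_nw_n=\langle v,T^{-1}v\rangle\le2(t_j+t_{k-1})\le4K.$$

On $[\frac12,1]$, the terms with $\mu_n\le\frac12$ total at most $8K$. Lemma 2.1 applies to the remaining terms, with total weight at most $8K$. By polarization, $\{s\in[\frac12,1]:|\varphi_{jk}|\le\varepsilon\}$ has measure at most $C\varepsilon$. As $\varphi_{jk}$ is a polynomial of degree less than $N$, this set consists of at most $N$ intervals. Counting grid points finishes the proof. ■

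**Lemma 3.3.** *Let a vector solution of (3.4) start from the zero state. Define its area by $J_k=|Y_k\wedge P_{k-1}|$, and let $j<k$.*

(i) *If $u_l=0$ for $j\le l<k$, then $J_k=J_j$ and $|Y_j\wedge Y_k|=|\varphi_{jk}|J_j$.*

(ii) *Suppose that $u_l\perp Y_l$ and $\langle u_l,P_{l-1}\rangle\ge0$ for all $l$. With $\theta_l=|u_l|^2+2\langle u_l,P_{l-1}\rangle$,*

$$|Y_k|^2=\sum_{l<k}\theta_l\varphi_{lk}^2,\qquad J_k^2=\sum_{l<k}\theta_l|Y_l|^2,\qquad |Y_j||Y_k|\ge|\varphi_{jk}|J_j. \tag{3.5}$$

(iii) *Suppose that the Gram matrix of the $u_l$ lies between one half and twice its diagonal. Then (3.5), with $\theta_l=|u_l|^2$, and the inequality $|Y_j\wedge Y_k|\ge|\varphi_{jk}|J_j$ hold up to absolute factors.*

*Proof.* In (i), the updates are shears and $Y_k-\varphi_{jk}P_j$ is a multiple of $Y_j$.

If the $u_l$ are mutually orthogonal, the two identities follow from Pythagoras' theorem. Projecting onto the span of the $u_l$, $l<j$, and applying (i) gives $|Y_j\wedge Y_k|\ge|\varphi_{jk}|J_j$.

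In (ii), the Gram matrix of $(Y_l,P_{l-1})$ obeys the same recursion as for orthogonal inputs of squared lengths $\theta_l$. In (iii), a linear map of bounded distortion takes the inputs to orthogonal vectors of the same lengths. ■

We now construct the building block of the hard instances. Given a Hilbert space $V$, let $\mathcal X$ consist of the pairs $X=(\zeta,Y)$ with $\zeta\in\mathbb R$ and $Y:S\to V$, normed by $\|X\|^2=\zeta^2+\operatorname{avg}|Y(s)|^2$. Put

$$\sigma=(KN)^{-2},\qquad r=N^5,\qquad\delta_0=N^{-4},\qquad A(\zeta,Y)=\big(\sigma\zeta,(sY(s))_s\big).$$

Let $\eta$ be a sufficiently small constant times $1/\log N$. Call $\psi:\mathcal X\to\mathbb R$ a *perturbation* if $\nabla\psi$ is $\eta$-Lipschitz and

$$|\psi(X)|\le\eta\|X\|^2,\qquad\|\nabla\psi(X)\|\le\eta\|X\|\qquad\text{for }\|X\|\ge\sqrt\sigma/4.$$

Let $\Theta(0)=0$. Let $\Theta'(u)$ equal $1$ for $u\le\sqrt\sigma/4$ and $2$ for $u\ge8r$, and be affine in $\log u$ in between. Put $\chi_0(u)=\chi(4u/\sqrt\sigma-1)\,\chi(2-u/(4r))$. For $(x,\xi)\in\mathcal X\times\mathbb R$ and $X=A^{1/2}x$, define

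$$\rho=\Theta(\|X\|)+\frac{\chi_0(\|X\|)\psi(X)}{\|X\|},\qquad e=\big(\|(X,\xi)\|-2\xi-r\big)_+,$$

$$f_\psi(x,\xi)=\frac\kappa2\big(\rho^2+e^2+\sigma\xi^2\big),$$

where $\kappa>0$ is a small absolute constant.

An *amplifier* is the run of (3.1) on $f_\psi$ from $x=(1,0)$, $\xi=0$. Write $X_k=(\zeta_k,Y_k)$ and $\xi_k$ for its variables. It *escapes* at the first $k$ with $\|X_k\|>4r$.

**Lemma 3.4.** *For every perturbation $\psi$ we have $f_\psi\in\mathcal D$ and $f_\psi(0)=0$. Moreover:*

(i) *From the time of escape up to time $N$, the value of $f_\psi$ is at least $cN^8$.*

(ii) *Before escape, and as long as $|\partial_\zeta\psi(X_j)|\le N^{-2}$ at all iterates so far,*

$$\zeta_k-\zeta_{k+1}\asymp N^{-3}M_k. \tag{3.6}$$

*Under the same conditions, $Y_k(s)$ obeys (3.4) inside any window, with $u_k(s)=-c_k(s)\gamma_k\nabla_Y\psi(X_k)(s)$ and $c_k(s)\asymp1$.*

*Proof.* On the annulus $\sqrt\sigma/4<\|X\|<8r$, the Hessian of $\Theta(\|X\|)$ is at least $c/(\|X\|\log N)$. The second term of $\rho$ vanishes off this annulus, and its gradient has local Lipschitz constant at most $C\eta/\|X\|$. Thus $\rho$ is convex, and $\rho\asymp\|X\|$. Hence $\sqrt{f_\psi}$ is convex. The bounds $\rho\le3\|X\|$ and $e\le3\|(X,\xi)\|$ show that $\rho^2$ and $e^2$ have Lipschitz gradients with absolute constants. So $f_\psi\in\mathcal D$ for small $\kappa$.

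The $\xi$-coordinate satisfies $\xi_k=E_k-\kappa\sigma\sum_jH_{jk}\xi_j$, where $E_k=\kappa\sum_jH_{jk}\tilde e_j$ and $e_j\le\tilde e_j\le3e_j$. Since $E_k$ is nondecreasing, (3.2) gives $0\le E_k/2\le\xi_k\le E_k$ by induction. Differentiation now gives

$$\nabla_Xf_\psi=\kappa\big(\nu_kX_k+\nu_k'\nabla\psi(X_k)\big),\qquad\tfrac12\le\nu_k\le6,\quad0\le\nu'_k\le3,$$

at each iterate. Here $\nu_k'\ge\frac12$ when $\sqrt\sigma/2\le\|X_k\|\le4r$.

(i) Let $k^*$ be the escape time. Suppose that $k>k^*$, $\|X_k\|\le3r$ and $\xi_k\le r/4$. Let $k'\le k$ be the first time after $k^*$ with $\|X_{k'}\|\le3r$. For $k^*\le j<k'$ we have $\xi_j\le r/2$, and so $e_j\ge\|X_j\|/3$.

The step arriving at $X_{k^*}$ has nonnegative inner product with $X_{k^*}$. The return must therefore be caused by later gradients:

$$r\le C\kappa\sum_{k^*\le j<k'}H_{jk'}\|X_j\|\le CE_{k'}\le C\xi_k.$$

Thus $\|X_k\|>3r$ or $\xi_k\ge cr$ for every $k\ge k^*$. In either case $f_\psi\ge c\sigma r^2$.

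(ii) While $\sqrt\sigma/2\le\zeta_j\le\sqrt\sigma$, the number $\nu_j\zeta_j+\nu'_j\partial_\zeta\psi$ lies in $[\sqrt\sigma/8,7\sqrt\sigma]$. This gives (3.6). By (3.2), the total decrease of $\zeta$ is at most $7\kappa\sqrt\sigma\le\sqrt\sigma/2$, so the bounds persist.

In a window $[l,l']$, put $\pi_k=\beta_{l+1}\cdots\beta_k$. Then (3.4) holds with $t_k=\lambda_k\pi_k$ and $a_k=\kappa\nu_k\gamma_k/\pi_k$. ■

The components of $Y$ in closed subspaces of $V$ also obey (3.4). Before escape, $|Y_k(s)|\le4Nr$, so their areas satisfy

$$J_k(s)<N^{13}. \tag{3.7}$$

**Lemma 3.5.** *Let $\psi_1,\dots,\psi_L$ be perturbations, with $L\le N^8$, and let $\Lambda\ge1$. Run (3.1) on*

$$f(z,w_1,\dots,w_L)=\frac{z^2}{4K\Lambda N}+\frac1L\sum_{l=1}^Lf_{\psi_l}(\sqrt L\,w_l), \tag{3.8}$$

*starting with $z=1$ and with each $\sqrt Lw_l$ at the starting point of an amplifier. Suppose that, for every window of mass greater than $\Lambda/2$, some amplifier escapes by its last index. Then $f(x^k)\ge c/(\Lambda N)$ for all $k\le N$.*

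*Proof.* The variables $\sqrt Lw_l$ are amplifiers driven by the same parameters. If $M_j\le\Lambda$ for all $j<k$, then $z_k\ge\frac12$ by (3.2). Otherwise apply (3.3) and Lemma 3.4(i). ■

The function (3.8) belongs to $\mathcal D$ and vanishes at the origin. Its starting point has norm $\sqrt2$. It remains to force an escape.

**Proposition 3.1.** *Let $\Lambda=C\log^3N$, with $C$ sufficiently large. For every deterministic rule there are $N$ perturbations, with $V=\mathbb R^{N+1}$, for which the resulting run satisfies the hypothesis of Lemma 3.5.*

*Proof.* We construct the perturbations during the run. Consider amplifier number $k_0\in\{1,\dots,N\}$. If $M_{k_0-1}<1$, take $\psi=0$. Otherwise call $k\ge k_0$ *active* if $[k_0-1,k-1]$ is a window and there has been no escape up to time $k$. Call a step *substantial* if $\gamma_k\ge1/N$.

*Construction.* The active times are divided into consecutive stages. Let $e_0,\dots,e_N$ be the basis of $V$. In a stage beginning at $k'$, split $Y=(O,Z)$, where $O$ has the coordinates below $k'$ and $Z$ has the others.

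For each $s$, let $P^\perp_k$ be the component orthogonal to $Z_k$ of the $Z$-part of $P_{k-1}$. Its length is $v_k^Z=J_k^Z/|Z_k|$. If $Z_k=0$, set both to zero. Define $v_k^O$ similarly.

A new stage begins at $k$ if the current one already contains two substantial steps and

$$\mathfrak m\{v_k^Z>2v_k^O\}\ge0.1. \tag{3.9}$$

After this test, update the splitting if necessary. Let $q_k$ be the least number with $\mathfrak m\{v_k^O>q_k\}\le0.1$, and put

$$b_k=\max\big\{\delta_0,\tfrac12\min(c_1q_k,\|Z_k\|)\big\},$$

$$w_k(s)=c_2\eta\big(\delta_0e_k-\mathbf 1_{\{v_k^Z(s)\le C_1b_k\}}P_k^\perp(s)\big).$$

Add to $\psi$ the bump

$$\langle w_k,X-X_k\rangle\,\chi\big(2-2\|X-X_k\|/b_k\big).$$

The constants are chosen in the order $c_1$ small, $C_1$ large, $c_2$ small.

*Consistency.* We claim that $\|X_j-X_k\|\ge2b_k$ whenever $j\ne k$ is earlier than $k$ or active. We argue by induction on the later of the two times.

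By (3.6), the distance is at least $2\delta_0$. If $j$ precedes the stage of $k$, then $Z_j=0$, so the distance is at least $\|Z_k\|$. Otherwise $O$ is unforced between the two times. By (2.1) and Lemmas 3.2 and 3.3(i), we have $|O_j-O_k|\ge cq_k$ on a set of measure at least $0.09$. Hence the distance is at least $c_1q_k$, which proves the claim.

The bumps therefore occupy disjoint open balls, and $\nabla\psi(X_k)=w_k$ at active times. No bump changes a value or gradient returned earlier. The balls avoid the origin, and $\|w_k\|\le c_2\eta(1+C_1)b_k$. Thus $\psi$ is a perturbation. By Lemma 3.1, all answers given to the rule agree with the final instance.

*Mass of a stage.* Lemma 3.3(ii) applies to $Z$, so $J^Z$ is nondecreasing. After two substantial steps $l<l'$,

$$J^Z\ge\sqrt{\theta_l\theta_{l'}}\,|\varphi_{ll'}|\ge N^{-11}$$

on a set of measure at least $0.99$. The mass up to that point is at most $2K+1$. Put

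$$\mathcal L(J)=\operatorname{avg}\log\max(J,N^{-11}).$$

By (3.7), this quantity stays in an interval of length $24\log N$.

At each later time of the stage, (3.9) fails, so $\mathfrak m\{v_k^Z\le2q_k\}\ge0.8$. Call such a time *close* if $\mathfrak m\{v_k^Z>C_2\|Z_k\|\}>0.7$, where $C_2$ is a large constant. Take $C_1=\max(4/c_1,2C_2)$.

If $k$ is not close, then $v_k^Z\le C_1b_k$ on a set of measure at least $0.1$. On that set $J^Z_{k+1}\ge(1+c\eta\gamma_k)J_k^Z$. Thus $\mathcal L(J^Z)$ increases by at least $c\eta\gamma_k$, and these times have total mass at most $C\log^2N$.

If $k$ is close, Chebyshev's inequality gives $|Z_k|^2\le10J_k^Z/C_2$ on a set of measure at least $0.69$. For two close times $j<k$, (3.5) and Lemma 3.2 then give

$$cJ_j^Z\le|Z_j||Z_k|\le\frac{10}{C_2}\sqrt{J_j^ZJ_k^Z}$$

on a set of measure at least $0.37$. There $J_k^Z\ge2J_j^Z$. Hence there are at most $C\log N$ close times, and the stage has mass at most $C\log^2N$.

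*Number of stages.* The area of $(O,Z)$ is at least $\max(J^O,|O|v^Z)$. On the set in (3.9) it is therefore at least $2J^O$. From the second stage on, $J^O\ge N^{-11}$ on a set of measure at least $0.99$. Each further change of stage thus raises $\mathcal L(J^O)$ by at least $0.09\log2$.

There are consequently at most $C\log N$ stages, and the active times have mass at most $C\log^3N$.

Finally, let $[l,l']$ be a window of mass greater than $\Lambda/2$. Take the first $k_0$ with $\gamma_l+\dots+\gamma_{k_0-1}\ge2$, so that $M_{k_0-1}\ge1$. If amplifier $k_0$ has not escaped by $l'$, all of $[k_0,l']$ is active. Its mass exceeds $\Lambda/2-2-K$, which is a contradiction. ■

**Proposition 3.2.** *Let $m=\lceil\sqrt{\log N}\rceil$, $B=100^m$, $\Gamma=B^{24}$ and $\Lambda=\Gamma\sqrt N$. There is a family of at most $N^6$ perturbations, with $V$ separable, that satisfies the hypothesis of Lemma 3.5 for every sequence obeying (1.4).*

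*Proof.* For $1\le i\le m$ put

$$\alpha_i=8^{-i},\qquad J^{(i)}=N^{-11}\Gamma^{(i-1)/4}.$$

Then $\alpha_i\ge B^{-1/2}$ and $J^{(m)}\ge N^{13}$. Every fixed power of $\log N$ is less than $B^{0.01}$.

*Step 1: the perturbations.* Write $V=V_1\oplus\dots\oplus V_m$, $Y=(Y^1,\dots,Y^m)$ and $O^i=(Y^1,\dots,Y^i)$. The *scales* of block $i$ are $\delta_0$ and, if $i\ge2$, the numbers $2^j\delta_0\le\sqrt{J^{(i-1)}}/B$ with $j\ge1$. The space $V_i$ has one orthogonal copy of $\ell^2$ for each scale.

Fix thresholds $z_1,\dots,z_m\in[-\infty,\infty)$. For each pair $a=(i,\delta)$ we define a variable $U_a$ and a weight $\omega_a$. If $\delta=\delta_0$, put

$$U_a=\zeta,\qquad\omega_a=\chi\big((z_i-\zeta)/\delta_0\big).$$

Otherwise put $U_a=O^{i-1}$, $y_a=J^{(i-1)}/(B\delta)$ and

$$\omega_a=\chi\Big(\frac{\|Y^i\|}\delta-1\Big)\,\chi\Big(2-\frac4{\alpha_{i-1}}\operatorname{avg}\chi\Big(\frac{|O^{i-1}(s)|}{y_a}-1\Big)\Big).$$

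Since $y_a\ge B\delta$, we have $\|D^n\omega_a\|\le C\delta^{-n}$ for $n\le2$. For $\delta>\delta_0$:

- $\omega_a=1$ if $\|Y^i\|\ge2\delta$ and $\mathfrak m\{|O^{i-1}|>y_a\}\le\alpha_{i-1}/4$;
- $\omega_a>0$ implies $Y^i\ne0$ and $\mathfrak m\{|O^{i-1}|\ge2y_a\}\le\alpha_{i-1}/2$.

Let $\Phi_a$ be a Gaussian feature map into the copy of $\ell^2$ assigned to $a$. Regard its values as constant functions of $s$, and set

$$G_a(U_a,Y^i)=\delta\langle\Phi_a(U_a/\delta),Y^i\rangle.$$

Let $E_a$ consist of the points where $U\mapsto\langle\Phi_a(U),Y^i\rangle$ and its first two derivatives have norm at most $\delta$ on the unit ball about $U_a/\delta$.

On $E_a$ we have $|G_a|\le\delta^2$ and $\|\nabla G_a\|\le2\delta$. The Hessian is bounded by $C$ on each segment of length at most $\delta$ with ends in $E_a$. Apply Lemma 2.2 to these values and gradients, together with zero data at all points at distance at least $\delta$ from $E_a$. The extension $\widetilde G_a$ has a $C$-Lipschitz gradient, and $|\widetilde G_a|\le C\delta^2$ and $\|\nabla\widetilde G_a\|\le C\delta$ everywhere.

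There are at most $C\log^2N$ pairs. Hence

$$\psi=\eta'\sum_a\omega_a\widetilde G_a,\qquad\eta'=c\eta/\log^2N,$$

is a perturbation.

Let $k_i$ be the first time with $\zeta_{k_i}<z_i$. Steps 2 and 3 concern a run up to time $k$, without escape, that has the following properties:

- the times from $k_1$ onward lie in a window on which $M_j\ge1$;
- the thresholds are crossed in order, and $\zeta_{k_i}\le z_i-\delta_0$;
- each completed stage $[k_i,k_{i+1})$ has $\sum\gamma_j^2\ge\Gamma$, where $k_{m+1}$ denotes the end of the last stage.

We prove the following by induction on $k$. If $a=(i,\delta)$ and $\omega_a(X_k)>0$, then

$$\big\|D_U^n\langle\Phi_a(U),Y_l^i(s)\rangle\big\|\le\varepsilon_i:=N^{C_3(m+1-i)}e^{-\log^2N} \tag{3.10}$$

for $n\le2$, $l\le k$, $s\in S$ and $\|U-U_a(X_k)/\delta\|\le1$. Moreover,

$$\|U_a(X_k)-U_a(X_j)\|\ge2\delta\log N\quad\text{if }j<k\text{ and }\omega_a(X_j)>0. \tag{3.11}$$

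Each $\varepsilon_i$ is smaller than every fixed power of $1/N$.

Estimate (3.10) places the iterate in $E_a$, so

$$\nabla(\omega_a\widetilde G_a)(X_k)=\delta\omega_a(X_k)\Phi_a\big(U_a(X_k)/\delta\big)+O(\varepsilon_i). \tag{3.12}$$

The error has no component in blocks above $i$. Its component in block $i$ is $Y_k^i$ times a scalar of size at most $C\varepsilon_i/\delta$. Where $\omega_a=0$, the whole gradient vanishes.

*Step 2: growth of area.* Assume (3.10) and (3.11) before time $k$. Lemma 3.4(ii) then applies, and block $i$ is unforced before $k_i$. From $k_i$ onward, the main terms of $\nabla\psi(X_j)$ in that block have a norm $h_j\ge\eta'\delta_0$ that does not depend on $s$. By (3.11) and (3.12), Lemma 3.3(iii) applies to every $Y^i$ and every $O^i$.

We show that, if $k_{i+1}\le k$, there is a set $S_i$ with $\mathfrak m(S_i)\ge\alpha_i$ on which

$$J_j^{O^i}\ge J^{(i)}\qquad(k_{i+1}\le j\le k). \tag{3.13}$$

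For $i=1$, use two steps with $\gamma_j\ge1/N$, as in Proposition 3.1.

For $i\ge2$, write $\alpha=\alpha_{i-1}$ and $J=J^{(i-1)}$. Let $q_j$ be the least number with $\mathfrak m\{|O_j^{i-1}|>q_j\}\le\alpha/4$. For two times $j<j'$ in stage $i$, Lemma 3.2 supplies an $s\in S_{i-1}$ with

$$|O_j^{i-1}|\le q_j,\qquad|O_{j'}^{i-1}|\le q_{j'},\qquad|\varphi_{jj'}|\ge c\alpha.$$

Hence $q_jq_{j'}\ge c\alpha J$. So $q_j\ge\sqrt{J/B}$ at all times of the stage, with at most one exception.

The definition of the weights gives

$$h_j\ge c\eta'\min(\delta_j^*,\|Y_j^i\|),\qquad\delta_j^*=\min\big(\sqrt J/B,\ J/(Bq_j)\big).$$

Put $\Sigma_j=\sum_{k_i\le l<j}\gamma_l^2h_l^2$. Lemmas 3.2 and 3.3 give $\Sigma_j\le C\|Y_j^i\|^2\le Cr^2$. After the first step with $\gamma_l\ge1/N$, we also have $\Sigma_j\ge N^{-11}$. Whenever $\|Y_j^i\|<\delta_j^*$,

$$\Sigma_{j+1}\ge(1+c\eta'^2\gamma_j^2)\Sigma_j.$$

These times, together with the exceptional one, therefore contribute less than $\Gamma/2$ to $\sum\gamma_j^2$.

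At each remaining time, $h_j|O_j^{i-1}|\ge J/B^2$ on a set of measure at least $\alpha/4$. By averaging, for $s$ in a set $S_i$ of measure at least $\alpha/8$, the times at which this inequality holds have $\sum\gamma_j^2\ge\alpha\Gamma/16$. On $S_i$, the area formula in (3.5) gives

$$\big(J^{O^i}\big)^2\ge c\alpha\Gamma J^2/B^4\ge\Gamma^{1/2}J^2$$

from time $k_{i+1}$ onward. This proves (3.13).

*Step 3: closing the induction.* For $\delta=\delta_0$, (3.11) follows from (3.6).

For a larger scale, both times in (3.11) are later than $k_i$. Remove from $S_{i-1}$ the points where $|O_k^{i-1}|\ge2y_a$ or $|\varphi_{jk}|<c\alpha_{i-1}$. A set of measure at least $\alpha_{i-1}/4$ remains. By (2.1), Lemma 3.3(iii) and (3.13),

$$\|O_j^{i-1}-O_k^{i-1}\|\ge c\alpha_{i-1}^{3/2}J^{(i-1)}/y_a=c\alpha_{i-1}^{3/2}B\delta\ge2\delta\log N.$$

For (3.10), write

$$Y_l(s)=\sum_{k_1\le j<l}c_{jl}(s)\nabla_Y\psi(X_j)(s).$$

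These gradients are almost orthogonal and have norms at least $\eta'\delta_0/2$. Since $|Y_l(s)|\le4Nr$, it follows that $|c_{jl}(s)|\le N^C$.

Pair the $i$th block with $D^n\Phi_a(U)$ and use induction on $l$. Main terms of other scales contribute zero, and those of scale $\delta$ are controlled by (3.11). The errors come from higher blocks or are small multiples of $Y_j^i(s)$. The total is at most

$$N^C\big(e^{-\log^2N}+\varepsilon_{i+1}+\varepsilon_i^2\big)\le\varepsilon_i,$$

provided that $C_3$ is large. This completes the induction.

*Step 4: the family.* Choose a power of two $\ell\in[cN^{-3},1]$, a number $z\in\ell\mathbb Z\cap[0,1]$ and an integer $1\le n\le N$. Put $\Delta=\ell n/(200m^2)$. Allow each threshold to be $-\infty$, $z-j\Delta$ or $z-j\Delta-\delta_0$, with $0\le j\le Cm^2$. Altogether there are at most $N^6$ choices.

Fix a parameter sequence and a window of mass greater than $\Lambda/2$. Choose a subinterval, of mass $\mu$ and length $n$, that maximizes $\mu^2/n$. Then $\mu^2/n\ge\Gamma^2/4$.

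After the shortest initial segment of mass at least $\mu/2$, mark off $2m$ consecutive parts with masses in $[\mu/(8m),\mu/(5m)]$. At least one index remains; call the first such index $k_{m+1}$. By maximality, each part has length at least $n/(64m^2)$. By the Cauchy–Schwarz inequality, each has $\sum\gamma_j^2\ge\Gamma$.

After the initial segment, $M_j\ge1$, and $M_j$ varies by a factor of at most $4$. For a suitable $\ell$, (3.6) therefore places the decrements of $\zeta$ in $[\ell,C\ell]$. Take $z$ just above the value of $\zeta$ at the start of the first part, in the run with $\psi=0$.

Choose $z_1,z_2,\dots$ successively, keeping the later thresholds at $-\infty$. If any of these runs escapes by $k_{m+1}$, we are done. Otherwise $\zeta$ decreases by at least $3\Delta$ during part $2i-1$. So there is a grid value $z-j\Delta$ at distance at least $\Delta$ from both ends of this range.

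Since $\ell\gg\delta_0$, one of the two corresponding thresholds $z_i$ has no iterate in $(z_i-\delta_0,z_i)$. Installing it leaves the run unchanged up to $k_i$, and $k_i$ lies in part $2i-1$.

Stage $i$ now contains part $2i$, so the conditions of Steps 2 and 3 hold throughout. At $k_{m+1}$, (3.13) contradicts (3.7). Some member of the family must therefore have escaped. ■

**Theorem 3.1.** *Let $K\ge2$ and $N\ge N_0(K)$. For every deterministic rule obeying (1.4), there is a finite-dimensional instance satisfying* (A1)–(A2)*, with $\mathcal F=I$ and $\mathcal C$ a hyperplane, on which Algorithm 3.1 has*

$$\mathrm{Res}_N\ge\frac{c}{\sqrt N\,(\log N)^{3/2}}.$$

**Theorem 3.2.** *Let $K\ge2$ and $N\ge N_0(K)$. There is an instance in $\ell^2$ satisfying* (A1)–(A2)*, with $\mathcal F=I$ and $\mathcal C$ a hyperplane, on which Algorithm 3.1 has*

$$\mathrm{Res}_N\ge N^{-3/4}e^{-C\sqrt{\log N}}$$

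*for every parameter sequence obeying (1.4).*

*Proof of both theorems.* Combine Lemmas 3.1 and 3.5 with Proposition 3.1 or Proposition 3.2, respectively. Scale the instance by $1/\sqrt2$ to obtain (A2). In the first case, apply the proposition to the correspondingly rescaled rule. ■

**Remark 3.1.** Since (1.2) gives $\mathrm{Res}_N\le N^{-1/2}$, the optimal exponent for deterministic rules under (1.4) is exactly $1/2$.

## 4. Example and Application

**Example 4.1** (A randomized rule). Put $\tau=N^{-1/4}/\log N$, and draw the $\lambda_k$ independently and uniformly from $[1,2]$. Divide the run into epochs. At the first step of an epoch take $\beta_k=0$ and $\gamma_k=\tau^2\lambda_k/2$. At its other steps take

$$\beta_k=1,\qquad\gamma_k=\tau^2(\lambda_{k-1}+\lambda_k)/2.$$

Begin a new epoch as soon as the squared residual is at most three quarters of its value at the start of the current one. These parameters obey (1.4).

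Let $\mathcal C$ be a closed affine subspace, and let $f$ be the restriction of $\frac12\operatorname{dist}(\mathcal F\,\cdot,\mathcal Q)^2$ to $\mathcal C$. Put $t_k=\tau\lambda_k$ and $g_k=\nabla f(x^k)$. After renumbering, an epoch is the Störmer–Verlet scheme

$$v_0=0,\quad p_k=v_k-\tfrac12t_kg_k,\quad x^{k+1}=x^k+t_kp_k,\quad v_{k+1}=p_k-\tfrac12t_kg_{k+1}. \tag{4.1}$$

**Lemma 4.1.** *Let $f\ge0$ have a $1$-Lipschitz gradient, run (4.1) for $N$ steps, and put $\mathcal E_k=f(x^k)+\frac12|v_k|^2$. With probability at least $1-N^{-2}$, we have $\mathcal E_k\le1.1\,\mathcal E_0$ for all $k\le N$.*

*Proof.* By scaling, assume $\mathcal E_0=1$. Put $T_k=\sum_{j<k}t_j$ and $m=\lceil C\log N\rceil$. Direct calculation gives

$$\mathcal E_{k+1}-\mathcal E_k=f(x^{k+1})-f(x^k)-\tfrac12\langle g_k+g_{k+1},x^{k+1}-x^k\rangle+\tfrac18t_k^2\big(|g_{k+1}|^2-|g_k|^2\big). \tag{4.2}$$

Start a solution of $\ddot y=-\nabla f(y)$ from a state $(x^j,v_j)$ of energy at most $2$, at time $T_j$. Since $|\nabla f|^2\le2f$, speeds and gradients stay bounded for the next $O(m)$ steps. The local errors of (4.1) are $O(\tau^3)$ in position and $O(\tau^2)$ in velocity. Over those steps,

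$$x^k-y(T_k)=O(m^2\tau^3),\qquad v_k-\dot y(T_k)=O(m\tau^2).$$

The right side of (4.2) is $O(\tau^2)$, and is $O(\tau)$-Lipschitz in its two endpoints. Replacing them by points of $y$ thus costs $O(m^2\tau^4)$.

Write $F=f\circ y$, $G=\nabla f\circ y$ and $W=|G|^2$. Expand $y(T+t)-y(T)$ about each endpoint with integral remainder, and use

$$2\langle G(T),G(T')\rangle=W(T)+W(T')+O(\tau^2)\qquad(|T-T'|\le2\tau).$$

With $T=T_k$ and $t=t_k$, (4.2) becomes

$$F(T+t)-F(T)-\tfrac t2\big(F'(T)+F'(T+t)\big)+\tfrac14\int_0^t(t-2u)W(T+u)\,du+O(m^2\tau^4).$$

The mean over $t$ of the main terms is $H_y'(T)$, where

$$H_y(T)=\mathbb E_t\Big[\int_T^{T+t}F-\tfrac t2\big(F(T)+F(T+t)\big)+\tfrac14\int_0^t(t-2u)\Big(\int_T^{T+u}W\Big)du\Big].$$

The trapezoidal rule is exact for affine functions, so $H_y=O(\tau^3)$.

Suppose that another solution $\tilde y$ is within $O(m^2\tau^3)$ of $y$ on $[T,T+2\tau]$. On this interval $y-\tilde y$ is affine up to $O(m^2\tau^5)$, and

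$$f(y)-f(\tilde y)=\langle G(T),y-\tilde y\rangle+O(m^2\tau^4).$$

Therefore

$$H_y(T)-H_{\tilde y}(T)=O(m^2\tau^5). \tag{4.3}$$

Let $\mathcal G_n$ be generated by the times $T_k\le n\tau$. Let $y_n$ be the solution started from the last of these times, and put $\Xi_n=2H_{y_n}(n\tau)/(3\tau)$. Let $D_n$ be the increment (4.2) with $T_k\in(n\tau,(n+1)\tau]$, or zero if there is none.

Suppose that the energy is at most $2$ up to time $(n-m)\tau$. Apply the preceding estimates to $y_{n-m}$. Lemma 2.3 and (4.3) give

$$\mathbb E\big[D_n-\Xi_{n+1}+\Xi_n\mid\mathcal G_{n-m}\big]=O(m^2\tau^4).$$

Multiply the variable in brackets by the indicator of this energy condition. The product is $O(\tau^2)$ and $\mathcal G_{n+3}$-measurable. Apply Azuma's maximal inequality in each residue class modulo $m+3$. With probability at least $1-N^{-2}$, all partial sums over $m\le n\le2N$ are at most

$$CNm^2\tau^4+C\tau^2\sqrt{Nm\log N}=o(1).$$

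The $\Xi_n$ telescope, and the initial steps contribute $O(m\tau^2)$. By induction, the energy condition never fails and $\mathcal E_k\le1+o(1)$. ■

**Theorem 4.1.** *Assume* (A1)–(A2)*, let $\mathcal C$ be a closed affine subspace, and let $N$ be sufficiently large. With probability at least $1-1/N$, the rule of Example 4.1 gives*

$$\mathrm{Res}_N\le CN^{-3/4}\log N.$$

*Proof.* By a union bound, Lemma 4.1 holds in all epochs with the stated probability. Let $u=P_\Omega x^0$. Firm nonexpansiveness of $I-P_{\mathcal Q}$ gives $\langle\nabla f(x),x-u\rangle\ge2f(x)$.

Consider an epoch with initial value $f_0>0$. At each of its steps,

$$f(x^k)>0.75f_0,\qquad|p_k|^2\le(0.7+C\tau)f_0,\qquad f(x^{k+1})\ge(0.75-C\tau)f_0.$$

Thus $Z_k=\langle x^k-u,v_k\rangle$ satisfies $Z_0=0$ and

$$Z_{k+1}-Z_k\le t_k\big(|p_k|^2-f(x^k)-f(x^{k+1})\big)\le-\tfrac34t_kf_0.$$

It follows that

$$|x^{k+1}-u|^2-|x^k-u|^2=2t_kZ_k+t_k^2\big(|p_k|^2-\langle g_k,x^k-u\rangle\big)\le-\tfrac32k\tau^2f_0.$$

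The distance to $u$ never exceeds $1$, so the epoch has at most $3/(\tau\sqrt{f_0})$ steps. The initial values of successive epochs decrease geometrically. If $f$ exceeds $\varepsilon$ at all iterates, summation gives $N\le C/(\tau\sqrt\varepsilon)$, which proves the theorem. ■

**Application to self-adaptive relaxed methods.** The lower bounds persist under three standard modifications.

*Self-adaptive steps.* When $\mathcal F=I$, the step size of [13] with parameter $\rho_k\in(0,4)$ equals $\rho_k/2$. It therefore satisfies (1.4) on our hard instances.

*Half-space relaxation.* Describe $\mathcal Q$ by its distance function. Replace $\mathcal C$ by $\mathcal H\times(-\infty,0]$, described by the last coordinate. The relaxed projection at each iterate is then the exact projection onto $\mathcal Q$, and the relaxed first set is $\mathcal C$ itself. By Lemma 3.1, the last coordinate of $d^k$ is nonnegative, so the iterates do not change.

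*Alternated inertia.* Put $w^k=x^k$ for even $k$ and $w^k=x^k+\theta_k(x^k-x^{k-1})$ for odd $k$. Evaluate the residual and build the half-spaces at $w^k$, and set

$$x^{k+1}=(1-\delta_k)w^k+\delta_kP_{\mathcal C}(w^k+d^k).$$

On our instances, $w^k$ obeys (3.1), with $\lambda_k=\delta_k(1+\theta_{k+1})$ for even $k$ and $\lambda_k=\delta_k$ for odd $k$. Both lower bounds thus hold for $w^k$ if $\theta_k\ge0$ is bounded and $\delta_k\in(0,1]$ is bounded away from zero.

The preliminary gradient step of [10] is different, because it is not stored in $d^k$. For affine $\mathcal C$, a term of this kind permits the iteration

$$d^k=\beta_k\big(d^{k-1}-\nabla f(x^k)\big),\qquad x^{k+1}=x^k-\nabla f(x^k)+d^k.$$

This is Nesterov's method. For suitable $\beta_k\to1$, its residual at $x^k-\nabla f(x^k)$ is $O(1/k)$ [3].

## 5. Conclusion

Within the parameter range (1.4), a conjugate-gradient-type direction gives the CQ algorithm no polynomial acceleration under any deterministic rule based on the observed projections. No selection of the parameters, however informed, improves the exponent beyond $3/4$. For affine $\mathcal C$ the optimal exponents are exactly $1/2$ for deterministic rules and $3/4$ for randomized ones.

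We have not treated unbounded steps, memory coefficients above one, or shrinkage toward an anchor. We also do not know whether the exponent $3/4$ is attainable for a general convex set $\mathcal C$.
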